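# Coloring Outerstring Graphs Is as Hard to Approximate as Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an exact reduction from Set Cover to the coloring of outerstring graphs, a $\chi$-bounded class in which a maximum weight independent set can be computed in polynomial time from a representation. An instance with $m$ sets and $N$ elements becomes a graph on $m^6N$ vertices. Its chromatic number and its fractional chromatic number are exactly $m^5$ times the integral and the fractional optimum. Consequently, unless $\mathsf{P}=\mathsf{NP}$, the best polynomial-time approximation ratio for coloring $n$ given outerstrings is $\ln n$, up to a factor $1\pm\epsilon$. Under the same assumption, the thresholds for maximum $k$-colorable subgraph (with $k$ in the input) and for sum coloring are $1-1/e$ and $4$. The same three thresholds hold for quasi-polynomial algorithms on arbitrary given strings, unless $\mathsf{NP}$ has quasi-polynomial algorithms. Unconditionally, Lovász's bound $\chi\le(1+\ln n)\chi_f$ is asymptotically tight for outerstring graphs.

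*Keywords:* Fractional coloring, string graphs, set cover, hardness of approximation.

## 1 Introduction

In the string coloring problem, the input consists of $n$ simple curves in the plane, called *strings*. The task is to color them with as few colors as possible so that intersecting strings receive different colors. Their intersection graph $G$ is a *string graph*. It is an *outerstring graph* if the strings lie in a topological disk and each has an endpoint on its boundary. Algorithms always receive the strings, and the disk, in polygonal form.

The natural relaxation has a variable $\sigma(I)\ge 0$ for each independent set $I$. Its value is the fractional chromatic number $\chi_f(G)$.

$$\text{(LP)}\quad \min \sum_I \sigma(I)\qquad \text{s.t.}\quad \sum_{I\ni v}\sigma(I)\ge 1\ \text{ for each } v\in V(G)$$

Chalermsook and Vaz [4] showed that rounding algorithms for Maximum Weight Independent Set (MWIS) yield fractional colorings, and they proposed to study $\chi_f$ for intersection graphs. For strings, computing fractional colorings is by now well understood. MWIS has a quasi-polynomial approximation scheme on string graphs [2]. On outerstring graphs it is solvable in polynomial time [14], and hence so is (LP) [12]. What remains is the step from $\chi_f$ to $\chi$, which costs a factor of at most $1+\ln n$ in any graph [15]. This leads to our question:

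*Does the topology of the plane make it easier to turn independent sets into a coloring?*

We show that it does not, even in the leading constant.

A *set system* consists of $m\ge2$ sets $S_1,\dots,S_m$ whose union is $U=[N]$. Let $\tau$ be the least number of sets that cover $U$, and let $\tau^*$ be the least weight of a fractional cover.

**Theorem 1.1** *Given a set system, one can construct in deterministic polynomial time an outerstring graph $G$ on $m^6N$ vertices, together with a representation, such that:*

- *$\chi(G)=m^5\tau$ and $\chi_f(G)=m^5\tau^*$.*
- *Let $c:[0,\infty)\to\mathbb R$ be concave and nondecreasing. Suppose that, for every integer $r\ge0$, any $r$ sets cover at most a fraction $c(r)$ of $U$. Then any $k$ independent sets cover at most a fraction $c(k/m^5)$ of $V(G)$.*

We apply this to three problems. Besides coloring, we consider finding a largest $k$-colorable induced subgraph. We also consider *sum coloring*, where the colors are positive integers and their sum over all vertices is minimized.

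**Theorem 1.2** *Let $\epsilon>0$ be a small constant. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm, given $n$ outerstrings, approximates*

- *the chromatic number within $(1-\epsilon)\ln n$,*
- *the maximum $k$-colorable induced subgraph within $1-1/e+\epsilon$, where $k$ is part of the input, or*
- *the minimum sum coloring within $4-\epsilon$.*

*The same holds for quasi-polynomial time, unless $\mathsf{NP}$ has quasi-polynomial algorithms.*

All three bounds are matched by the greedy algorithm, which repeatedly removes a maximum independent set. If it uses $\rho$-approximate independent sets, its ratios are $\rho(1+\ln n)$ and $1-e^{-1/\rho}$ by the standard analysis, and $4\rho$ by [3]. With [14] and [2], Theorem 1.2 therefore determines the thresholds for outerstrings in polynomial time, and for all strings in quasi-polynomial time. Our last theorem needs no complexity assumption.

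**Theorem 1.3** *For infinitely many $n$, some $n$-vertex outerstring graph has $\chi\ge(\ln n-O(\ln\ln n))\,\chi_f$. There are also outerstring graphs with arbitrarily large $\chi_f$ and $\chi\ge\chi_f^{6/5}/5$.*

The published inapproximability factors for coloring that we know of are constants. They are $4/3$ for string graphs, inherited from planar graphs, and $5/4$ for outerstring graphs, inherited from circle graphs [22]. Several positive results suggested that more than greedy might be possible. Outerstring graphs are $\chi$-bounded [20]. In a string graph, large chromatic number forces a large clique or a large Burling graph [1], so by [23] $\chi$ is bounded by a function of $\chi_f$. Theorem 1.3 shows that this function cannot be near-linear. Circle graphs satisfy $\chi=O(\omega\log\omega)$ [7], and Tanaka and Matsui [21] observed $\chi=\lceil\chi_f\rceil$ on all their random circle graphs. For unit disk graphs, rounding a fractional coloring leads to a $2.05$-approximation [6].

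Our construction uses two known ideas. One is to represent an order by curves [11] and to let these curves wind around a cylinder, as Middendorf and Pfeiffer [16] do. The other is to obtain unique paths from directions in convex position, as Hesse [13] and Coppersmith and Elkin [5] do. The new ingredient is to replace each curve by a bundle of nested hairpins, one for each element of $U$. The free end of a hairpin tests which sets contain its element. This keeps the number of strings linear in $N$, which preserves the constant in front of $\ln n$.

## 2 The Reduction

**The Graph:** The set of *points* is $P=[m]\times\mathbb Z_{m^2}\times\mathbb Z_{m^3}$. The first coordinate of a point $p$ is its *level* $t(p)$. For $i\in[m]$, a *step in direction $i$* leads from a point $p$ with $t(p)<m$ to $p+(1,i,i^2)$. A *walk* is a sequence of consecutive steps. We write $p\preceq q$ if some walk, possibly empty, leads from $p$ to $q$.

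A *line of direction $i$* consists of the $m$ points of a walk from level $1$ to level $m$ that uses only direction $i$. For each $i$, the $m^5$ lines of direction $i$ partition $P$. Two distinct points are *collinear* if some line contains both.

**Lemma 2.1** *If both ends of a walk lie on a line of direction $i$, then every step of the walk has direction $i$.*

**Proof.** Let $i_1,\dots,i_T$ be the directions of the steps, where $T<m$. Then

$$\sum_j (i_j-i)\equiv0 \pmod{m^2},\qquad \sum_j (i_j^2-i^2)\equiv0\pmod{m^3}.$$

Each sum is smaller in absolute value than its modulus, so both are zero. Hence $\sum_j(i_j-i)^2=\sum_j(i_j^2-i^2)-2i\sum_j(i_j-i)=0$. $\square$

In particular, two collinear points determine their line and its direction. Moreover, any set of pairwise collinear points lies on one line. Indeed, visiting the points in order of level gives a walk with collinear ends.

Let $V(G)=P\times U$. Distinct vertices $(p,u)$ and $(q,v)$ are **non-adjacent** exactly when

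- $p=q$, or
- $p$ and $q$ are collinear in a direction $i$ with $u,v\in S_i$.

We call two kinds of sets *containers*: the sets $\{p\}\times U$, and the sets $L\times S_i$ where $L$ is a line of direction $i$. By the observations above, the independent sets of $G$ are exactly the subsets of containers.

**Set Cover $\Longrightarrow$ Coloring:** Let $(y_i)_{i\in[m]}$ be a fractional cover. For each $i$ and each line $L$ of direction $i$, give weight $y_i$ to $L\times S_i$. The vertex $(p,u)$ receives weight $\sum_{i:u\in S_i}y_i\ge1$, and the total weight is $m^5\sum_iy_i$. An integral cover gives an integral coloring. Thus $\chi_f(G)\le m^5\tau^*$ and $\chi(G)\le m^5\tau$.

**Coloring $\Longrightarrow$ Set Cover:** Consider any nonnegative weights on independent sets, with total $k$. Enlarge each set to a container. Let $y_{p,i}$ be the weight of $\{p\}\times U$ plus the weight of $L\times S_i$, where $L$ is the line of direction $i$ through $p$. A container of either kind contributes to exactly $m$ pairs $(p,i)$. Therefore

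$$\frac1{|P|}\sum_{p\in P}\sum_{i}y_{p,i}=\frac{mk}{m^6}=\frac k{m^5}.\tag{1}$$

Every element lies in some set, so the weight covering $(p,u)$ is at most $\sum_{i:u\in S_i}y_{p,i}$.

If we started from a fractional coloring, then $(y_{p,i})_i$ is a fractional cover for every $p$, and (1) gives $k\ge m^5\tau^*$. If we started from a coloring, these covers are integral, and $k\ge m^5\tau$.

Finally, start from $k$ arbitrary independent sets of weight one. They cover at most a fraction $c(\sum_iy_{p,i})$ of $\{p\}\times U$. Averaging over $p$ and using concavity and (1) gives the second item of Theorem 1.1.

**The Heights:** It remains to represent $G$ by outerstrings. Put $\delta=1/(3m)$. A function $g:P\to\mathbb R$ is a *profile* if $0\le g(q)-g(p)\le1$ for all collinear $p,q$ with $t(p)<t(q)$. Its *height function* is

$$h(p)=\tfrac23\,g(p)+\delta\, t(p).$$

For collinear $p,q$ with $t(p)<t(q)$, we then have

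$$\delta\le h(q)-h(p)\le1-\delta.\tag{2}$$

Convex combinations of profiles are profiles. Furthermore, suppose that $P^+$ is upward closed under $\preceq$, that $P^-$ is downward closed, and that no line meets both. Then $\mathbf 1_{P^+}-\mathbf 1_{P^-}$ is a profile. Either set may be empty.

**Lemma 2.2** *The following profiles exist, take values in $\{-1,0,1\}$, and can be computed in polynomial time.*

(i) *For distinct non-collinear points $p,q$, there are two profiles and an integer $j$ such that $h(q)-h(p)\le j-\frac13$ under the first and $h(q)-h(p)\ge j+\frac13$ under the second.*

(ii) *For each vertex $(p,u)$, there is a profile $g_{p,u}$ such that, whenever $q$ is collinear with $p$ in direction $i$,*

$$\big(h(q)-h(p)\big)\bmod 1\ \in\ \begin{cases}[\delta,\ \frac13-\delta]&\text{if }u\notin S_i,\\[2pt] [\frac23+\delta,\ 1-\delta]&\text{if }u\in S_i.\end{cases}$$

**Proof.** Write $s=\delta(t(q)-t(p))$, so that $|s|\le\frac13-\delta$.

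(i) If $p$ and $q$ are incomparable, take the indicator functions of $\{z:z\succeq p\}$ and of $\{z:z\succeq q\}$. The two height differences are $s-\frac23$ and $s+\frac23$, so $j=0$ works.

Otherwise we may assume by symmetry that $p\prec q$, and then $s>0$. Let $P^+=\{z:z\succeq q\}$ and $P^-=\{z:z\preceq p\}$. A line meeting both sets would contain the ends of a walk through $p$ and $q$. By Lemma 2.1 it would contain $p$ and $q$, which is excluded. The profiles $0$ and $\mathbf 1_{P^+}-\mathbf 1_{P^-}$ give the differences $s$ and $s+\frac43$, so $j=1$ works.

(ii) Call direction $i$ *good* if $u\in S_i$, and *bad* otherwise. Let $P^+$ consist of the last points of the nonempty walks from $p$ whose first step is good. Let $P^-$ consist of the first points of the nonempty walks to $p$ whose last step is bad. These sets are upward and downward closed, respectively. A line meeting both would contain the ends of a walk that has a bad step and a good step, contrary to Lemma 2.1. So $g_{p,u}=\mathbf 1_{P^+}-\mathbf 1_{P^-}$ is a profile, and it vanishes at $p$.

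Let $q$ be collinear with $p$ in direction $i$. Every walk between them uses only direction $i$. Hence $h(q)-h(p)$ is as follows.

| | $t(q)>t(p)$ | $t(q)<t(p)$ |
|---|---|---|
| $i$ bad | $s$ | $s-\frac23$ |
| $i$ good | $s+\frac23$ | $s$ |

Since $\delta\le|s|\le\frac13-\delta$, reducing modulo $1$ gives the claim. $\square$

**The Strings:** List all the profiles of Lemma 2.2, with repetitions, as $g_1,\dots,g_X$. Give each $g_{p,u}$ its own position $x(p,u)$ in the list, in such a way that

$$x(p,1)<x(p,2)<\dots<x(p,N)\qquad\text{for every }p.$$

Define $g_x$ for real $x$ by linear interpolation, keeping it constant for $x\le1$ and for $x\ge X$. Each $g_x$ is a profile. Let $h_x$ be its height function.

We draw on the cylinder $[0,X+N+1]\times\mathbb R/\mathbb Z$, with coordinates $(x,y)$. Put $\eta=\delta/(3N)$. The string of $(p,u)$ consists of four consecutive pieces:

(i) The *outward strand* follows $y=h_x(p)-u\eta$ from $x=0$ to $x=X+u$.

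(ii) The *turn* goes vertically up by $2u\eta$.

(iii) The *return strand* follows $y=h_x(p)+u\eta$ back to $x=x(p,u)$.

(iv) The *tip* goes vertically up to $y=h_x(p)+\frac12$.

This is a simple curve. Apart from its tip, it lies in the *band* of $p$, given by $|y-h_x(p)|\le\delta/3$. Distinct tips have distinct $x$-coordinates, so they are disjoint. We now compare the strings of two distinct vertices $(p,u)$ and $(q,v)$.

*Case 1: $p=q$.* Say $u<v$. Without their tips, the two strings are disjoint hairpins, with that of $u$ nested inside that of $v$. Neither tip reaches an outward strand. The tip of $v$ starts above the return strand of $u$. The tip of $u$ misses the return strand of $v$, because $x(p,u)<x(p,v)$. So the strings are disjoint.

*Case 2: $p\ne q$ are not collinear.* By Lemma 2.2(i), the difference between the heights of the two outward strands takes values on both sides of an integer. So these strands cross on the cylinder.

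*Case 3: $p$ and $q$ are collinear in direction $i$.* Their bands are disjoint by (2). Any intersection must therefore lie on the tip of one string and in the band of the other point. Fix $x=x(p,u)$, and measure heights from $h_x(p)$, modulo $1$. The tip of $(p,u)$ occupies $[u\eta,\frac12]$, where $0<u\eta\le\delta/3$. We apply Lemma 2.2(ii).

- If $u\notin S_i$, the band of $q$ lies within $[\frac23\delta,\frac13]$. The tip then crosses the outward strand of $(q,v)$.
- If $u\in S_i$, the band of $q$ lies within $[\frac23,1)$, and the tip misses it.

The same reasoning applies to the tip of $(q,v)$. So the strings are disjoint exactly when $u,v\in S_i$.

The intersection graph is therefore $G$. Map the cylinder onto an annulus, with $x=0$ as the outer boundary. Every string then starts on the boundary of the disk.

To obtain a polygonal representation, note that the cylinder has polynomial length and that all strands have slope at most $4/3$ in absolute value. Disjoint strings are at distance $\Omega(\eta)$ on the cylinder, and every crossing exhibited above survives a perturbation by a small multiple of $\eta$. We can thus approximate the drawing, in polynomial time, by simple polygonal curves in general position inside a polygon. This completes the proof of Theorem 1.1.

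## 3 The Applications

**Integrality Gap:** We first prove Theorem 1.3. Let $D\ge3$, $m=D^3$ and $N=\lceil m\,e^{D^2/(D-2)}\rceil$. Independently for each element, place it in $D^2$ of the sets, chosen uniformly at random. Giving each set weight $1/D^2$ shows that $\tau^*\le D$.

A fixed collection of $D^2$ sets misses a given element with probability

$$\prod_{j=0}^{D^2-1}\Big(1-\frac{D^2}{m-j}\Big)\ge\Big(1-\frac1{D-1}\Big)^{D^2}\ge e^{-D^2/(D-2)}.$$

It is thus a cover with probability at most $e^{-m}$. There are at most $2^m$ collections, so some outcome has $\tau>D^2$. Theorem 1.1 gives a graph with $\chi/\chi_f>D$ and $\ln n=D+O(\ln D)$, as required.

For the second claim, let $m$ be even. Take as elements all subsets of $[m]$ of size $m/2$, and let $S_i$ consist of those containing $i$. Then $\tau^*=2$ and $\tau=m/2+1$. Hence $\chi_f=2m^5$ and $\chi>m^6/2>\chi_f^{6/5}/5$.

**Coloring:** We turn to Theorem 1.2. All reductions below run in polynomial time, so they prove the statement on quasi-polynomial algorithms as well. By Theorem 1.1, the first item follows from the next lemma.

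**Lemma 3.1** *For every $\epsilon>0$, given a set system and an integer $\kappa$, it is $\mathsf{NP}$-hard to distinguish $\tau\le\kappa$ from $\tau>(1-\epsilon)\kappa\ln(m^6N)$.*

This is the known hardness of Set Cover [9,17,8], with the number of sets accounted for. Since the usual statement does not mention $m$, we repeat the argument of Feige [9] and Moshkovitz [17]. It rests on two results.

A *Label Cover* instance consists of a biregular bipartite graph $(A,B,E)$, a label set for each side, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies $e=ab$ if $\pi_e$ sends the label of $a$ to the label of $b$.

- [18,8] For instances with at most $s$ edges and labels in $[s]$, it is $\mathsf{NP}$-hard to distinguish whether all edges can be satisfied or at most a fraction $(\log s)^{-3}$.
- [19] For fixed $D$ and $\ell\le s$, there is a family $\mathcal F$ of at most $(\frac D{D-1})^\ell\,\ell^{O(\log\ell)}\log s$ functions $[s]\to[D]$ with the following property. Every function from at most $\ell$ elements of $[s]$ to $[D]$ disagrees, on its whole domain, with some $f\in\mathcal F$. The family can be constructed in time polynomial in $s$ and this size bound.

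**Proof of Lemma 3.1.** Fix $D\ge5$ with $\frac{D-2}{D+1}\ge1-\epsilon$. Let $s$ be large and put $\ell=\lceil D^4\ln s\rceil$.

The elements are the tuples $(e_1,\dots,e_D,f)$, where $f\in\mathcal F$ and the edges $e_j=a_jb$ share their right end. The edges need not be distinct. For each $a\in A$ and each left label $\lambda$ there is a set $S_{a,\lambda}$. It contains a tuple if $a_j=a$ and $f(\pi_{e_j}(\lambda))=j$ for some $j$. We have $m\le s^2$ and $N\le s^D|\mathcal F|$, so

$$\ln(m^6N)\le(D+12)\ln s+\frac{\ell}{D-1}+o(\ell)\le\frac\ell{D-2}.\tag{3}$$

In particular, the instance has polynomial size. Let $\kappa=|A|$.

Suppose a labeling satisfies all edges. Its $\kappa$ sets form a cover: if $b$ has label $\mu$, then $(e_1,\dots,e_D,f)$ is covered through $j=f(\mu)$. We may therefore reject at once any instance in which some element lies in no set.

Conversely, take a cover by at most $\kappa\ell/(D+1)$ sets. Let $\Lambda(a)$ be the set of labels $\lambda$ for which it uses $S_{a,\lambda}$. Choose $b$ uniformly, and then choose $D$ independent uniform edges $e_j=a_jb$. Each $a_j$ is uniform in $A$. By Markov's inequality, $\sum_j|\Lambda(a_j)|\le\ell$ with probability at least $1/(D+1)$.

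In that event, two of the sets $\pi_{e_j}(\Lambda(a_j))$ intersect. Otherwise, mapping the $j$th set to $j$ would define a function on at most $\ell$ labels, and some $f\in\mathcal F$ would give an uncovered tuple. By symmetry, with probability at least $1/((D+1)D^2)$, the sets for $j=1,2$ intersect and $|\Lambda(a_1)|,|\Lambda(a_2)|\le\ell$.

Now label each $a$ by a random member of $\Lambda(a)$. Label each $b$ by $\pi_{a'b}(\lambda)$, for a random edge $a'b$ and a fresh random $\lambda\in\Lambda(a')$. Where a list is empty, use any label. The expected fraction of satisfied edges is at least $1/((D+1)D^2\ell^2)$, which exceeds $(\log s)^{-3}$.

So negative instances have $\tau>\kappa\ell/(D+1)$. By (3), this is at least $(1-\epsilon)\kappa\ln(m^6N)$. $\square$

**Maximum $k$-Colorable Subgraph:** The other two items use the coverage form of Feige's theorem.

**Theorem 3.2** *[9,10] For every $\epsilon>0$, given a set system and an integer $\kappa$, it is $\mathsf{NP}$-hard to distinguish the following cases:*

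- *Some $\kappa$ sets cover $U$.*
- *For every $r\ge0$, any $r$ sets cover at most a fraction $1-e^{-r/\kappa}+\epsilon$ of $U$.*

In [10] the bound reads $1-(1-1/\kappa)^r+\epsilon$ for $r\le c_0\kappa$, where $c_0$ is any constant. Our form follows by taking $c_0\ge\ln(1/\epsilon)$ and adjusting $\epsilon$, since instances with bounded $\kappa$ can be decided by enumeration.

Apply Theorem 1.1 and set $k=m^5\kappa$. In the first case, all of $G$ is $k$-colorable. In the second, we use the concave function $c(r)=1-e^{-r/\kappa}+\epsilon$. It shows that $k$ colors cover at most a fraction $1-1/e+\epsilon$ of the vertices.

**Sum Coloring:** We use the weighting that Feige, Lovász and Tetali [10] devised for min sum set cover. Fix a large integer $J$, and take an instance of Theorem 3.2 with $\epsilon=1/J$. Form the disjoint union of $J$ copies of it, repeating each element of the $j$th copy $(J!/j)^2$ times. Let $m$ be the new number of sets, let $G$ be the resulting graph, and put $K=m^5\kappa$.

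We rescale the counts of elements and of vertices so that copy $j$ has *mass* $1/j^2$ in both. The total mass is less than $2$. The rescaled cost of a coloring is $\sum_{k\ge0}R(k)$, where $R(k)$ is the mass of the vertices whose color exceeds $k$.

In the first case of Theorem 3.2, color the vertices of copy $j$ with the colors $(j-1)K+1,\dots,jK$. The cost is at most $\sum_jjK/j^2\le K(1+\ln J)$.

In the second case, consider $r$ sets, of which $\theta_j\kappa$ come from copy $j$. They leave uncovered a mass of at least $\sum_je^{-\theta_j}/j^2-2/J$. Fix $q\in[J]$. The inequality $e^a\ge1+a$ gives

$$\frac{e^{-\theta_j}}{j^2}\ge\frac{1+2\ln(q/j)-\theta_j}{q^2}\quad(j\le q),\qquad \frac{e^{-\theta_j}}{j^2}\ge\frac1{j^2}-\frac{\theta_j}{q^2}\quad(j>q).$$

So the uncovered mass is at least $a_q-r/(\kappa q^2)$, where Stirling's formula gives

$$a_q=\frac{q+2\ln(q^q/q!)}{q^2}+\sum_{q<j\le J}\frac1{j^2}-\frac2J\ \ge\ \frac4q-\frac3J-O\Big(\frac{\ln 2q}{q^2}\Big).$$

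This bound is affine in $r$. The second item of Theorem 1.1 therefore yields $R(k)\ge a_q-k/(Kq^2)$ for every coloring of $G$. We use this for the $2K$ values of $k$ with $2(q-1)K\le k<2qK$, and sum over $q$:

$$\sum_{k\ge0}R(k)\ \ge\ 2K\sum_{q=1}^J\Big(a_q-\frac2q\Big)\ \ge\ 4K\ln J-O(K).$$

The ratio between the two cases tends to $4$ as $J$ grows. This completes the proof of Theorem 1.2.

We remark that two of our strings may cross many times. The reduction therefore says nothing about segments, or about curves with a bounded number of crossings per pair. We do not know whether $\chi=O(\chi_f)$ holds for those classes.
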